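# Identification of the Noise Subset without Missing a Signal: Finite-Sample Guarantees and Sharp Boundaries under Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranked list of test statistics splits into a signal subset, an indistinguishable subset and a noise subset. The two-level thresholding of Jeng (2013) asymptotically assigns only a vanishing fraction of the signals to the noise subset, provided that their proportion can be estimated consistently. We construct thresholds that, with prescribed probability, assign no signal at all to it. The guarantee holds at every sample size, sparsity and signal strength, for independent signals whose common distribution obeys one of two nonparametric shape constraints. The first constraint permits arbitrarily dependent noise, and the second is used with independent observations. For sparse unit-variance normal signals we find a sharp boundary under each constraint. Above it, the procedure matches an oracle that knows the number and distribution of the signals. Below it, no valid cut of the list can discard even one observation with probability asymptotically above its error level. Under the first constraint we also determine the optimal threshold, to leading order, for a family of smooth non-normal signal distributions. Finally, for independent noise and without any shape constraint, we recover Jeng's guarantee with a cut that, with high probability, does not pass the last signal.

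**Keywords**: False negative control; Sure screening; Shape constraint; Detection boundary; Two-level thresholding; Multiple testing.

## 1 Introduction

Many large-scale studies begin by ranking a long list of candidates and discarding its lower part. A discarded candidate is not examined again. It is therefore natural to ask how far down the list one must go to keep every signal, when neither the number nor the strength of the signals is known.

Let $S_0$ and $S_1$ partition $\{1,\dots,n\}$ into noise and signals, and put $s=|S_1|$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bar F=1-F$ for any distribution function $F$. We convert the $p$-values to scores $X_i=\bar\Phi^{-1}(P_i)$ and assume that

$$X_i\sim\Phi\quad(i\in S_0),\qquad X_i\overset{\text{iid}}{\sim}H\quad(i\in S_1),\tag{1}$$

where $H$ is continuous and unknown. Rank the scores from largest to smallest, breaking ties arbitrarily. Let $d_*$ be the number of scores ranked before the first noise score, and let $d_{**}$ be the rank of the last signal (zero if $s=0$). These two points delimit the signal, indistinguishable and noise subsets of Jeng (2013).

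The main result of that paper, its Theorem 3.1, gives estimates such that asymptotically the first does not exceed $d_*$ and the second retains a fraction $1-o(1)$ of the signals. It assumes independence and conditions under which the proportion estimator of Meinshausen and Rice (2006) is consistent. For $n^{1-\beta}$ normal signals with mean $\sqrt{2r\log n}$, the condition is $r>2\beta-1$. The theorem does not say that the estimated noise subset is free of signals. Indeed, in the paper's opening example the second estimate is 357 while $d_{**}=928$. Nor does the theorem bound the amount of noise retained.

Later work has mostly refined the control of the missed fraction. Cai and Sun (2017) give phase diagrams for screening and procedures that control its expectation. Jeng, Zhang and Tzeng (2019) control its exceedance probability under block dependence, and show that their cut is asymptotically at most $(1+\epsilon)d_{**}$. Jeng and Hu (2020) control it at a chosen level under general Gaussian dependence. Under independence, the last two papers still require $r>2\beta-1$.

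Retention of all signals has been studied under conditions on their strength. Gao (2019) shows that it is compatible with a vanishing false discovery rate when $r>(\sqrt\beta+\sqrt{1-\beta})^2$. Ning and Cheng (2020) construct sets containing the support, with coverage over parameter spaces that have a minimum signal strength. In a related direction, Cai, Jin and Low (2007) estimate the signal proportion in the two-point normal mixture throughout the detectable region. They also explain why no useful upper confidence limit for it exists over general mixtures; see also Donoho (1988).

In this paper we replace conditions on signal strength by a condition on the shape of $H$, and obtain the following results.

1. Under either of two shape constraints, $P(\hat d_{**}\ge d_{**})\ge1-\gamma$ for all $n\ge3$, all $s$ and all $H$ in the class. The first constraint allows arbitrary dependence of the noise. The second is used with independence (Theorem 3.1(a)).
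2. For $N(\mu,1)$ signals above an explicit boundary, our threshold lies between the oracle thresholds of levels $\gamma$ and $(1-2/\log n)\gamma$ (Theorem 3.1(b)). Each boundary is sharp (Theorem 2.1). Under the second constraint it is the detection boundary, which lies strictly below $2\beta-1$ for $1/2<\beta<1$.
3. Under the first constraint, we find the leading term of the best valid threshold for a family of smooth non-normal distributions, and show that the same procedure attains it (Theorem 3.2).
4. With independent noise and no shape constraint, a lower confidence limit for $d_{**}$ already has the retention property of Jeng's theorem, under weaker hypotheses (Theorem 3.3).

The construction takes a worst case over the shape-constrained distributions inside a confidence band. This principle appears in Hengartner and Stark (1995) and Dümbgen, Kolesnyk and Wilke (2017), and is used for tail extrapolation by Lam and Mottet (2017). Comparison with an extremal normal model at a few grid points is an idea of Cai, Jin and Low (2007), who use it for lower limits. Our comparisons give upper limits and rely on classical sign-change arguments (Karlin and Studden, 1966).

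Section 2 introduces the two models and the impossibility result. Section 3 presents the procedure and its properties. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Limits on Identifying the Noise Subset

A *cut* is a function $d$ of the ordered scores with values in $\{0,\dots,n\}$. It is *$\gamma$-valid* over a model if $P(d\ge d_{**})\ge1-\gamma$ for every distribution in that model.

Some restriction on $H$ is needed. If each observation is independently a signal with probability $\pi$, the data have the same law as $n$ signals drawn from $(1-\pi)\Phi+\pi H$. A cut valid for all $H$ then discards anything with probability at most $\gamma$, however strong the signals are. We consider two restrictions, each with $s\in\{0,\dots,n\}$ arbitrary.

**Model $\mathcal M_1$.** Assume (1) with $H\in\mathcal H_1$, the class of continuous distribution functions $H<1$ for which $\Phi^{-1}\circ H$ is concave on $\{H>0\}$. The noise scores may depend arbitrarily on each other and on the signals.

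**Model $\mathcal M_2$.** Assume (1) with $H\in\mathcal H_2$, the class of distributions whose likelihood ratio $dH/d\Phi$ is log-concave. All scores are independent.

Members of $\mathcal H_1$ are at least as right-skewed as the normal, in the sense of van Zwet (1964). By the inequality of Ehrhard (1983), $t\mapsto\Phi^{-1}[P\{f(Z)\le t\}]$ is concave whenever $f$ is convex and $Z$ is a Gaussian vector. Hence $\mathcal H_1$ contains every $N(\mu,\sigma^2)$. It also contains the law of a standard normal error plus an independent half-normal, exponential, chi-square or log-normal effect. The class $\mathcal H_2$ contains $N(\mu,\sigma^2)$ for $\sigma\le1$, its truncations to intervals, and the unit-scale skew-normal laws. Neither class keeps the signals away from the noise.

For asymptotic statements put $a=\sqrt{2\log n}$, and let

$$s=\lfloor n^{1-\beta}\rfloor,\qquad 0<\beta<1,\qquad b=\sqrt{1-\beta}.\tag{2}$$

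Normal signals are calibrated by

$$H=N(\mu,\sigma^2),\qquad \mu=a\sqrt r,\qquad r>0,\ \sigma>0\text{ fixed}.\tag{3}$$

Define

$$\rho_1(\beta)=(1-b)^2,\qquad \rho_2(\beta)=\begin{cases}(\beta-1/2)_+,&\beta\le3/4,\\(1-b)^2,&\beta>3/4.\end{cases}$$

**Theorem 2.1.** *Let $j\in\{1,2\}$. Let the scores be independent and satisfy (1)–(3) with $\sigma=1$ and $r<\rho_j(\beta)$. If $d$ is $\gamma$-valid over the members of $\mathcal M_j$ that have independent scores, then*

$$P(d<n)\le\gamma+o(1).$$

*If validity is required only when $s\le\pi^+n$, for a fixed $\pi^+\in(0,1)$, then still $P(d\le n-m_n)\le\gamma+o(1)$ for every sequence $m_n\to\infty$.*

### 2.1 Connection to Signal Detection

By Corollary 2.1 of Jeng (2013), the noise subset exists throughout the setting of Theorem 2.1. The theorem shows that it can exist and yet be impossible to certify.

Both boundaries are familiar from other problems. The curve $\rho_1$ is Jeng's boundary for the existence of the *signal* subset. The curve $\rho_2$ is the detection boundary of Ingster (1997) and Donoho and Jin (2004). The next section shows that both are attained. Thus, for independent unit-variance normal data and off the boundaries themselves, a noise subset can be certified over $\mathcal M_1$ exactly when the signal subset exists. It can be certified over $\mathcal M_2$ exactly when the signals are detectable.

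## 3 Identification of the Subsets with Complete Signal Retention

Let $n\ge3$, choose levels $\alpha,\gamma\in(0,1/2]$, and put $\delta=\gamma/\log n$. In asymptotic statements we assume $\alpha,\gamma=n^{-o(1)}$, which covers fixed levels and the choice $1/\log n$. Write $N(x)=\#\{i:X_i>x\}$.

The first cut is the Bonferroni cut

$$\hat d_*=N(t_B),\qquad t_B=\bar\Phi^{-1}(\alpha/n).$$

For the second cut, define

$$t_\gamma(k,K)=\sup\{t:\bar K(t)^k\ge1-\gamma\},\qquad t_\gamma(0,K)=\infty.$$

The *oracle threshold* $t_\gamma(s,H)$ is the highest fixed threshold that keeps all signals with probability $1-\gamma$. We bound it from below using a confidence set for $(s,H)$. Let

$$\mathcal X=\{i/\log n:\ i\in\mathbb Z,\ |i|\le\log^3n\},\qquad L=\log(4|\mathcal X|/\delta),$$

$$\omega(y)=\sqrt{2Ly}+L,\qquad B(x)=2|\mathcal X|\,n\bar\Phi(x)/\delta.$$

Let $\mathcal C_1$ consist of the pairs $(k,K)\in\{0,\dots,n\}\times\mathcal H_1$ such that

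$$-\omega(kK\bar K)\le N-k\bar K\le\omega(kK\bar K)+B\quad\text{on }\mathcal X.\tag{4}$$

Let $\mathcal C_2$ consist of the pairs $(k,K)\in\{0,\dots,n\}\times\mathcal H_2$ such that

$$|N-M_{k,K}|\le\omega(M_{k,K})\quad\text{on }\mathcal X,\qquad M_{k,K}=(n-k)\bar\Phi+k\bar K.\tag{5}$$

Procedure $j$ sets

$$\hat t=\inf_{(k,K)\in\mathcal C_j}t_{\gamma-\delta}(k,K),\qquad \hat d_{**}=N(\min\{\hat t,t_B\}),\tag{6}$$

with $\hat t=-\infty$ if $\mathcal C_j$ is empty. Its only inputs are the data and the two levels.

The weakest signals are typically buried in noise, so the band alone says little about them. It is accurate, however, among the strongest signals. The shape constraint carries this information to the left, because the normal distribution is an extreme case of each class. For $\mathcal H_1$, Lemma A.1 shows that expected counts at three points bound the whole left tail, even though $s$ is unknown.

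**Theorem 3.1.** *Let $j\in\{1,2\}$, assume model $\mathcal M_j$, and use procedure $j$.*

*(a) For every $n\ge3$, every $s$ and every $H\in\mathcal H_j$,*

$$P(\hat d_*\le d_*)\ge1-\alpha,\qquad P(\hat d_{**}\ge d_{**})\ge1-\gamma.$$

*(b) Assume also (2) and (3). If $j=1$, suppose that $\sqrt r+\sigma b>1$. If $j=2$, suppose that $\sigma=1$ and $r>\rho_2(\beta)$. Then for all large $n$,*

$$P\{t_{\gamma-2\delta}(s,H)\le\hat t\le t_\gamma(s,H)\}\ge1-\delta.\tag{7}$$

When $\sigma=1$, the condition in (b) is $r>\rho_j(\beta)$, which matches Theorem 2.1. By (7), not knowing $s$, $\mu$ or even the normality of the signals costs at most a fraction $2/\log n$ of the error level. For $j=1$ this remains true under any dependence of the noise. The next result expresses (7) in terms of the sizes of the subsets.

**Corollary 3.1.** *Assume the conditions of Theorem 3.1(b), and put $u_{**}=\sqrt r-\sigma b$.*

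*(a) If $|u_{**}|<1$ and the scores are independent, the numbers of noise scores retained and discarded by $\hat d_{**}$ are each $1+o_P(1)$ times the corresponding numbers for the oracle threshold.*

*(b) If $u_{**}>1$, then $P(\hat d_*=\hat d_{**}=s)\ge1-\alpha-o(1)$.*

Theorem 3.1(a) does not need normality, so we next ask how efficient the procedure is for other distributions. Suppose that

$$H(au)=\Phi(a\psi(u)),\tag{8}$$

where $\psi:\mathbb R\to\mathbb R$ is a fixed concave $C^2$ bijection with $0<\psi'\le1$ and $\psi(0)<0$. The bound on $\psi'$ says that the signals are at least as dispersed as the noise. On the scale $a$, the smallest and largest signals lie near $u_{**}=\psi^{-1}(-b)$ and $w=\psi^{-1}(b)$. We assume

$$u_{**}<1<w,\tag{9}$$

so that some but not all signals exceed the range of independent noise.

The function $u^2-\psi(u)^2$ is strictly increasing for $u>0$, because $\psi(u)\psi'(u)<u$ there. By (9), there is thus a unique $v\in(0,1)$ with $v^2-\psi(v)^2=\beta$. Signals outnumber noise on the range $(v,w)$.

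If $\psi(v)\le0$, put $A^*=0$ and $\Psi=\psi$. Otherwise let $A^*$ be the largest $A\in[0,\beta]$ for which $\Psi_A=(A+\psi^2)^{1/2}$ is concave on $[v,w]$, and put $\Psi=\Psi_{A^*}$. Define

$$u^*=v-\frac{\Psi(v)+\sqrt{b^2+A^*}}{\Psi'(v)}.\tag{10}$$

**Theorem 3.2.** *Assume model $\mathcal M_1$ with (2), (8) and (9), and fix $\epsilon>0$.*

*(a) Procedure 1 satisfies $P\{\hat d_{**}\le N(a(u^*-\epsilon))\}\to1$.*

*(b) If $u^*>-1$ and the scores are independent, every cut $d$ that is $\gamma$-valid over all of $\mathcal M_1$ satisfies $P\{d\le N(a(u^*+\epsilon))\}\le\gamma+o(1)$.*

In (10), $n^{A^*}$ is the factor by which the number of signals could be larger than it appears. The second term extrapolates along a tangent from the point where the signals disappear into the noise. We always have $u^*\le u_{**}$, with equality for linear $\psi$ and strict inequality for strictly concave $\psi$. In the latter case part (b) shows that the oracle is out of reach. Procedure 1 attains the best possible value $u^*$ without knowing $\psi$.

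Finally, we drop the shape constraint and compare directly with Jeng's theorem. We use simultaneous bounds on interval counts, in the spirit of Meinshausen and Rice (2006) and Dümbgen and Walther (2008). Let $I=(x,y]$ range over the nonempty intervals with endpoints in $\{0,1/n,\dots,1\}$. Let $R(I)$ count all $p$-values in $I$, and let $R_1(I)$ count those of signals. Put

$$L_0=\log(2n^2/\delta),\qquad\omega_0(t)=\sqrt{2L_0nt}+L_0,$$

$$\hat n_0=\min\Big\{n,\ \min_I\frac{R(I)+\omega_0(|I|)}{|I|}\Big\},\qquad \mathrm{ex}(I)=R(I)-\hat n_0|I|-\omega_0(|I|).$$

Define

$$\underline d=\max\big\{R((0,x])+\lceil\mathrm{ex}(I)\rceil:\ I=(x,y],\ \mathrm{ex}(I)>0\big\},$$

with $\max\emptyset=0$. Write $n_1(d)$ for the number of signals among the first $d$ ranks.

**Theorem 3.3.** *Let the noise $p$-values be independent and uniform, and let the signal $p$-values in $(0,1)$ be arbitrary. With probability at least $1-\delta$, we have $\underline d\le d_{**}$ and, for all $t\in\{1/n,\dots,1\}$,*

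$$s-n_1(\underline d)\le R_1((t,1])+t\min\Big\{s,\ \min_I\frac{R_1(I)+2\omega_0(|I|)}{|I|}\Big\}+3\omega_0(t)+1.\tag{11}$$

*In particular, $n_1(\underline d)/s\to1$ in probability if the signal $p$-values have a common marginal distribution $G$ and one of the following holds:*

*(i) $G$ is fixed and continuous, $\inf_{0\le x<y\le1}\{G(y)-G(x)\}/(y-x)=0$, and $n\log n=o(s^2)$;*

*(ii) there are $t_n\to0$ with $G(t_n)\to1$ and $nt_n\log n+\log^2n=o(s^2)$.*

Jeng's dense condition, $\beta<1/2$ with $\inf G'=0$ for a fixed $G$, implies (i). The sparse condition requires $\beta\ge1/2$ and $\log G^{-1}(q)/\log n\to-r$ for all $q\in(0,1)$, with $r>2\beta-1$. It implies (ii) with $t_n=n^{-r'}$ for any $r'\in(2\beta-1,r)$. Hence, when $\alpha\to0$, the pair $(\hat d_*,\underline d)$ satisfies both conclusions of Jeng's theorem, and $\underline d\le d_{**}$ with probability tending to one.

When the noise is independent and $\mathcal M_j$ holds, $[\underline d,\hat d_{**}]$ contains $d_{**}$ with probability at least $1-\gamma-\delta$. The cut $\max\{\underline d,\hat d_{**}\}$ then keeps all signals with probability at least $1-\gamma$. If the shape constraint fails, this cut still has Jeng's guarantee under (i) or (ii).

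## 4 Further Discussion

Under the two shape constraints, the strongest signals carry enough information to bound the position of the weakest one. For normal signals above the stated boundaries, this bound loses nothing to first order.

Several questions remain. Complete retention is proved only for independent signals, whereas Jeng and Hu (2020) allow dependent signals for their weaker criterion. Theorem 2.1 treats $\sigma=1$ and says nothing on the boundaries themselves. The lower bounds concern cuts of the ranked list. The least favourable distribution in Theorem 3.2(b) has dependent noise, so a procedure that assumes independence may improve on $u^*$.

The constants in (4) and (5) were chosen for simple proofs and are conservative. We report no numerical study, and sharper bands would be desirable at moderate $n$. Any band with coverage $1-\delta$ preserves Theorem 3.1(a).

## Appendix: Proofs

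Throughout, $c$ is a positive constant that may change from line to line, and $x_u$ is a point of $\mathcal X$ nearest to $au$. We use $\bar\Phi(ay)=n^{-y^2+o(1)}$, locally uniformly in $y\ge0$. It implies that

$$\frac{\log\{p_n/(1-p_n)\}}{\log n}\to\kappa\quad\Longrightarrow\quad\frac{\Phi^{-1}(p_n)}{a}\to\operatorname{sgn}(\kappa)|\kappa|^{1/2}.\tag{12}$$

Note also that $L=n^{o(1)}$, and that $B(x_u)=n^{1-u^2+o(1)}$ for $u\ge0$. We begin with three lemmas.

**Lemma A.1.** *Let $K\in\mathcal H_1$ and $k>0$. Let $g$ be a positive multiple of a normal density, and put $\Gamma(x)=\int_x^\infty g$. Suppose that $x_1<x_2<x_3$ and*

$$k\bar K(x_1)<\Gamma(x_1),\qquad k\bar K(x_2)>\Gamma(x_2),\qquad k\bar K(x_3)<\Gamma(x_3).$$

*Then $kK(t)\le\int_{-\infty}^tg$ for all $t\le x_1$.*

*Proof.* We may assume $K(x_1)>0$. The function $\Phi^{-1}\circ K$ is concave and tends to infinity, so it is strictly increasing on $\{K>0\}$. Let $\ell$ be the line that agrees with it at $x_1$ and $x_2$. Then $K\le\Phi\circ\ell$ outside $(x_1,x_2)$.

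Hence $\Delta=k\bar\Phi\circ\ell-\Gamma$ has signs $-,+,-$ at $x_1,x_2,x_3$ and vanishes at $+\infty$. Its derivative $\Delta'=g-k(\Phi\circ\ell)'$ therefore has signs $+,-,+$ at three increasing points beyond $x_1$. The sign of $\Delta'$ is that of a polynomial of degree at most two, so $\Delta'>0$ on $(-\infty,x_1]$. Integrating gives $kK(t)\le k\Phi(\ell(t))\le\int_{-\infty}^tg$. $\square$

**Lemma A.2.** *If $K$ has a positive differentiable density $g$ on $\mathbb R$ and $(\log g)'$ is convex, then $K\in\mathcal H_1$.*

*Proof.* Suppose not. Slightly lowering a suitable chord of $\Phi^{-1}\circ K$ gives an increasing line $\ell$ such that $K-\Phi\circ\ell$ has signs $+,-,+$ at three increasing points. This difference vanishes at $\pm\infty$, so its derivative takes the signs $+,-,+,-$ in order. So does $\log g-\log(\Phi\circ\ell)'$. The derivative of the latter function then takes the signs $-,+,-$ in order, which contradicts its convexity. $\square$

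**Lemma A.3.** *Let the scores be independent and satisfy (1)–(3) with $\sigma=1$ and $r<\beta$. Put $\pi=s/n$ and $F=(1-\pi)\Phi+\pi H$. The law of the ordered scores is within total variation distance $o(1)$ of that of an ordered iid sample of size $n$ from $F$.*

*Proof.* Generate the sample from $F$ with independent labels, and let $T$ be its number of signals. The law of interest is its conditional law given $T=s$, whose density relative to the unconditional law is $P(T=s\mid X)/P(T=s)$.

Given $X$, the variable $T$ is a sum of independent Bernoulli variables with means $\xi(X_i)$, where $\xi=\pi\,dH/dF$. Under $H$ we have $\pi\,dH/d\Phi=n^{r-\beta+o_P(1)}$, so $\int\xi\,dH\to0$. Put $W=\sum_i\xi(X_i)$. Then $EW=s$ and

$$\operatorname{Var}W\le E\sum_i\xi(X_i)^2=s\int\xi\,dH=o(s).$$

Thus $W=s+o_P(\sqrt s)$, and $\tau^2=\operatorname{Var}(T\mid X)$ equals $s(1+o_P(1))$.

The local limit theorem for sums of independent Bernoulli variables (see Pitman, 1997) states that

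$$\sup_i|\tau P(T=i\mid X)-\phi((i-W)/\tau)|\le C/\tau$$

for an absolute constant $C$. Hence $P(T=s\mid X)=(1+o_P(1))\phi(0)/\sqrt s$. Similarly, $P(T=s)\sim\phi(0)/\sqrt s$. The density therefore tends to one in probability. Since it has mean one, it also converges in $L^1$. $\square$

### Proof of Theorem 2.1

Put $\pi=s/n$. Take $\lambda=1$ for the first assertion and $\lambda=\pi^+/2$ for the second. Under an auxiliary law $Q$, let the observations be independent, each being a signal from $H_0$ with probability $\lambda$ and noise otherwise. Here

$$H_0=(1-\pi/\lambda)\Phi+(\pi/\lambda)H\quad(j=1),\qquad H_0=\Phi\quad(j=2).$$

*Step 1: the ordered scores have laws at distance $o(1)$ under $P$ and $Q$.* Since $\rho_j(\beta)<\beta$, Lemma A.3 applies, and it settles the case $j=1$. For $j=2$ we also use the following result of Ingster (1997) and Donoho and Jin (2004). If $1/2<\beta<1$ and $r<\rho_2(\beta)$, the total variation distance between $\Phi^{\otimes n}$ and $\{(1-n^{-\beta})\Phi+n^{-\beta}H\}^{\otimes n}$ tends to zero. Lowering the weight from $n^{-\beta}$ to $\pi$ cannot increase this distance, because it amounts to replacing randomly chosen observations by fresh noise.

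*Step 2: $H_0$ is within distance $o(1/n)$ of a member of $\mathcal H_j$ with strictly increasing likelihood ratio.* For $j=2$ take $N(n^{-2},1)$. For $j=1$, put $\chi=\log(dH_0/d\Phi)$ and $\xi=(\pi/\lambda)\,dH/dH_0$. The function $\xi$ is increasing, and

$$\chi'=\mu\xi,\qquad\chi''=\mu^2\xi(1-\xi).$$

Because $r<\rho_1(\beta)$, we have $\pi(dH/d\Phi)(a)\le n^{b^2-(1-\sqrt r)^2}\le n^{-c}$. Hence $\chi(a)$, $\chi'(a)$ and $\chi''(a)$ tend to zero, and $\chi''$ is increasing on $(-\infty,a]$.

Let $\tilde\chi$ equal $\chi$ up to $a$, and equal its second-order Taylor polynomial at $a$ thereafter. Then $\tilde\chi'$ is positive and convex. By Lemma A.2, the law with density proportional to $\phi e^{\tilde\chi}$ belongs to $\mathcal H_1$. Moreover,

$$\int_a^\infty\phi e^{\tilde\chi}\le2\phi(a)/a=o(1/n),\qquad \bar H_0(a)\le\bar\Phi(a)+(\pi/\lambda)\bar\Phi(a-\mu)=o(1/n).$$

The two unnormalized densities agree below $a$, so the claim follows.

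*Step 3.* Step 2 and validity give $Q(d<d_{**})\le\gamma+o(1)$. For the second assertion we use here that, under $Q$, the number of signals is at most $\pi^+n$ with probability tending to one. Given the scores, the labels are independent under $Q$, and each is noise with probability at most $(1-\lambda)/(1-\pi)$. Therefore, for every integer $m\ge1$,

$$Q(d\le n-m)\Big\{1-\Big(\frac{1-\lambda}{1-\pi}\Big)^m\Big\}\le\gamma+o(1).$$

Take $m=1$ or $m=\lceil m_n\rceil$, respectively, and apply Step 1. $\square$

### Proof of Theorem 3.1

**(a)** The claim about $\hat d_*$ is the union bound.

By Bernstein's inequality, a sum of independent indicators with variance at most $y$ differs from its mean by more than $\omega(y)$ with probability at most $2e^{-L}=\delta/(2|\mathcal X|)$. For $j=2$, apply this to $N(x)$. For $j=1$, apply it to the number of signals above $x$. By Markov's inequality, the number of noise scores above $x$ exceeds $B(x)$ with probability at most $\delta/(2|\mathcal X|)$.

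In both cases the event $\mathcal E=\{(s,H)\in\mathcal C_j\}$ has probability at least $1-\delta$. On $\mathcal E$ we have $\hat t\le t_{\gamma-\delta}(s,H)$. All signals exceed this last threshold with probability at least $1-\gamma+\delta$. This proves (a) and the upper inequality in (7).

**(b)** On $\mathcal E$, every $(k,K)\in\mathcal C_j$ satisfies the following deterministic inequality on $\mathcal X$:

$$|k\bar K-s\bar H|\le\omega(kK\bar K)+\omega(sH\bar H)+B\qquad(j=1),\tag{13}$$

$$|M_{k,K}-M_{s,H}|\le\omega(M_{k,K})+\omega(M_{s,H})\qquad(j=2).\tag{14}$$

Call a pair in $\{0,\dots,n\}\times\mathcal H_j$ *compatible* if it satisfies the relevant inequality. Put $t=t_{\gamma-2\delta}(s,H)$, so that $t/a\to\sqrt r-\sigma b$. We shall show that, uniformly over compatible pairs,

$$k\ge n^c,\qquad kK(t)\le(1+n^{-c})\,sH(t).\tag{15}$$

This suffices. Indeed, $sH(t)\le-\log(1-\gamma+2\delta)<1$, so (15) gives

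$$-k\log\bar K(t)\le\frac{kK(t)}{1-K(t)}\le-\log(1-\gamma+2\delta)+O(n^{-c})\le-\log(1-\gamma+\delta)$$

for large $n$, because $\delta=n^{-o(1)}$. Thus $t_{\gamma-\delta}(k,K)\ge t$.

*The case $j=1$.* Solving the quadratic inequality implied by (13) shows that, for $x\in\mathcal X$,

$$s\bar H(x)\ge n^c\{1+B(x)\}\quad\Longrightarrow\quad k\bar K(x)=s\bar H(x)\{1+O(n^{-c/3})\}.\tag{16}$$

Fix $\max\{1,\sqrt r\}<u_1<u_2<u_3<\sqrt r+\sigma b$, and write $x_i=x_{u_i}$. At these points $B\to0$ and $s\bar H\ge n^c$. Hence $k\ge n^c$ after decreasing $c$. Moreover, with $\eta$ a sufficiently small negative power of $n$,

$$k\bar K(x_i)=s\bar H(x_i)\{1+o(\eta)\}.$$

Choose a fixed quadratic $q$ with signs $+,-,+$ at $u_1,u_2,u_3$, and put

$$g(x)=sH'(x)\exp\{\eta q(x/a)\}.$$

For large $n$ this is a multiple of a normal density. Let $X\sim H$ and $Z\sim\Phi$. Since $t<\mu<x_i$, both $X-x_i$ given $X>x_i$ and $t-X$ given $X\le t$ are stochastically smaller than $\sigma|Z|$. Expanding the exponential therefore gives

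$$\int_{x_i}^\infty g=s\bar H(x_i)\{1+\eta q(u_i)+o(\eta)\},\qquad\int_{-\infty}^tg=sH(t)\{1+O(\eta)\}.$$

The first relation verifies the hypotheses of Lemma A.1. The second then gives (15).

*The case $j=2$.* Take $u=2\sqrt r$ if $r\le1/4$, and $u=\max\{1,\sqrt r\}$ otherwise. Then $u\ge\sqrt r$, and $r>\rho_2(\beta)$ implies

$$\kappa:=b^2-(u-\sqrt r)^2>(1-u^2)_+/2.$$

Put $h=1/\log n$ and consider the five consecutive grid cells starting at $x_u$. Each cell $I$ has $sH(I)=n^{\kappa+o(1)}$. At their endpoints, $M_{s,H}\le n^{\max\{1-u^2,\kappa\}+o(1)}$, so (14) gives $|M_{k,K}-M_{s,H}|\le n^{\kappa-c}$ there.

Now $k\ge M_{k,K}-n\bar\Phi$ everywhere. Since $\mu\ge h$, we also have $M_{s,H}(x_u)-n\bar\Phi(x_u)\ge sH((x_u,x_u+h])$. These facts prove the first part of (15).

Put $f=s\,dH/d\Phi$, $g=k\,dK/d\Phi$ and $D=k-s$. Then $f(x)=se^{\mu x-\mu^2/2}$ and $g$ is log-concave. Taking differences at the endpoints gives, for each of the five cells and some $\eta=n^{-c}$,

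$$\Big|\int_I(g-D-f)\,d\Phi\Big|\le\eta\int_If\,d\Phi.$$

There are therefore points $y_1,y_2,y_3$ in the first, third and fifth cells such that, with $f_i=f(y_i)$,

$$g(y_i)\ge D+(1-\eta)f_i\quad(i=1,3),\qquad g(y_2)\le D+(1+\eta)f_2.\tag{17}$$

Their successive distances lie between $h$ and $3h$. Since $\mu h\to0$, we have $f=(1+o(1))f_2$ on $[y_1,y_3]$.

We claim that $D\le\sqrt\eta f_2$. Suppose that $D>0$, and let $\zeta=\log\{D+(1-\eta)f\}$. On $[y_1,y_3]$,

$$\zeta''=(1+o(1))\,\mu^2Df_2/(D+f_2)^2.$$

By (17) and the concavity of $\log g$, the value $\log g(y_2)$ is at least the value at $y_2$ of the chord of $\zeta$ over $[y_1,y_3]$. Hence

$$\frac{(\mu h)^2Df_2}{3(D+f_2)^2}\le\log g(y_2)-\zeta(y_2)\le\frac{3\eta f_2}{D+f_2}.$$

Thus $D/(D+f_2)=O(\eta\log n)$, which proves the claim.

It now follows from (17) that

$$g(y_2)\le(1+2\sqrt\eta)f_2,\qquad g(y_3)-g(y_2)\ge f_3-f_2-\eta(f_2+f_3)>0.$$

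If $g(y_2)=0$, then $g$ vanishes to the left of $y_2$. Otherwise $g(y_3)/g(y_2)\ge(1-O(\sqrt\eta))f_3/f_2$, so the chord of $\log g$ over $[y_2,y_3]$ has slope at least $\mu-O(\sqrt\eta/h)$. In either case,

$$g(x)\le f(x)\exp\{\eta^{1/3}(1+y_2-x)\},\qquad x\le y_2.$$

We have $t<\min\{\mu,y_2\}$ and $y_2-t=O(a)$. Integrate against $\Phi$ over $(-\infty,t]$, using the same bound on $t-X$ as before. This gives $kK(t)\le\{1+O(a\eta^{1/3})\}sH(t)$ and completes the proof of (15). $\square$

### Proof of Corollary 3.1

Both oracle thresholds in (7) equal $a(u_{**}+o(1))$, and the ratio of the values of $H$ at them tends to one. Between them, $(\log H)'$ has exact order $a$. They therefore differ by $o(1/a)$. It follows that the values of $\Phi$ at the two thresholds are asymptotically equal, as are those of $\bar\Phi$.

If $|u_{**}|<1$, both thresholds are eventually below $t_B=a(1+o(1))$, and the expected numbers of noise scores on either side of them diverge. Binomial concentration and (7) give (a).

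If $u_{**}>1$, then $\hat t$ and all signals exceed $t_B$ with probability tending to one. With probability at least $1-\alpha$, no noise score does. This gives (b). $\square$

### Proof of Theorem 3.2

**(a)** Since $u^*<v<1$ and $P(\mathcal E)\to1$, it suffices to show that

$$\liminf t_{\gamma-\delta}(k,K)/a\ge u^*$$

along every sequence of compatible pairs. For $u\in(v,w)$ we have

$$b^2-\psi(u)^2>(1-u^2)_+.\tag{18}$$

Thus (16) gives $k\bar K(x_u)\sim s\bar H(x_u)$ for these $u$. Passing to a subsequence, assume that $k=n^{b^2+A+o(1)}$, where $-b^2<A\le\beta$. Put $\Psi_n(u)=\Phi^{-1}(K(x_u))/a$.

Suppose that $\Psi_n$ converges on an interval $(v,v+\epsilon')$ to a differentiable function $\Upsilon$ with $\Upsilon'>0$ and $\Upsilon>-\sqrt{b^2+A}$. At $t=t_{\gamma-\delta}(k,K)$ we have $kK(t)=n^{o(1)}$, and so $\Phi^{-1}(K(t))/a\to-\sqrt{b^2+A}$. To the left of $x_u$, the concave function $\Phi^{-1}\circ K$ lies below its chord through $x_u$ and $x_{u'}$, for $u<u'$. Letting $n\to\infty$ and then $u'\downarrow u$ gives

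$$\liminf\frac ta\ge u-\frac{\Upsilon(u)+\sqrt{b^2+A}}{\Upsilon'(u)},\qquad v<u<v+\epsilon'.\tag{19}$$

It remains to identify $\Upsilon$ and to bound $A$.

*The case $\psi(v)\ge0$.* On $(v,w)$ we have $\bar K(x_u)=n^{-A-\psi(u)^2+o(1)}$. Hence $A+\psi^2\ge0$ there, and the inequality is strict because $\psi^2$ is strictly increasing. By (12), $\Psi_n\to\Psi_A=(A+\psi^2)^{1/2}$ on $(v,w)$.

The limit is concave, so $A\le A^*$. This also holds when $\psi(v)=0$, since for $A>0$ the increasing function $\Psi_A$ would have zero derivative at $v$ and could not be concave. The right side of (19) equals

$$u-\frac{\Psi_A(u)\{\Psi_A(u)+\sqrt{b^2+A}\}}{\psi(u)\psi'(u)},\tag{20}$$

which decreases in $A$. Replace $A$ by $A^*$ and let $u\downarrow v$.

*The case $\psi(v)<0$.* Put $u_0=\psi^{-1}(0)$ and $D=k-s$. For $u\in(v,u_0)$, let $m_u=sH(x_u)=n^{b^2-\psi(u)^2+o(1)}$. Then $m_{u'}=o(m_u)$ whenever $u'<u$. By (13) and (18),

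$$|kK(x_u)-m_u-D|\le\omega(kK(x_u))+o(m_u).\tag{21}$$

Since $y-\omega(y)\ge-3L/2$ for $y\ge0$, this gives $D\ge-2m_u$ eventually, for each $u\in(v,u_0)$. The negative part of $D$ is therefore $o(m_u)$ for each such $u$.

The same is true of the positive part. Otherwise, along a subsequence, $D\ge c\,m_{u_1}$ for some $u_1\in(v,u_0)$, and we may assume that $\log(D/s)/\log n$ converges. For every $u\in(v,u_1)$ we then have $kK(x_u)\sim D$ by (21), while $k\bar K(x_u)\sim s$. By (12), the limit of $\Psi_n$ is constant on $(v,u_1)$. On $(u_0,w)$ it is the strictly increasing function $(A+\psi^2)^{1/2}$. This contradicts concavity.

Consequently $k\sim s$, and (21) gives $K(x_u)\sim H(x_u)$ on $(v,u_0)$. Thus (19) holds with $A=0$ and $\Upsilon=\psi$. Letting $u\downarrow v$ proves (a).

For later use, the monotonicity of (20) and the concavity of $\psi$ give

$$u^*\le v-\{\psi(v)+b\}/\psi'(v)\le u_{**}.$$

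**(b)** We construct a member of $\mathcal M_1$ that produces the same ordered scores with probability tending to one, but has a signal below $a(u^*+\epsilon)$.

*Step 1: the alternative signal distribution.* If $A^*=0$, take $A=0$ and interpret $\Psi_0$ as $\psi$. Otherwise take $A\in(0,A^*)$ close to $A^*$. Then choose $v'\in(0,v)$ and $w'>w$ close to $v$ and $w$. Put $k=\lfloor sn^A\rfloor$, so that $s\le k=o(n)$.

Define $K$ on $[av',aw']$ by $k\bar K=s\bar H$, and continue $\Phi^{-1}\circ K$ along its tangents outside this interval. In this part of the proof write $\Psi_n(u)=\Phi^{-1}(K(au))/a$.

If $A=0$, then $K\in\mathcal H_1$ immediately. If $A>0$, then $\psi>0$ on $[v',w']$, and $\Psi_n\to\Psi_A$ uniformly there. Let $\Lambda=\phi/\bar\Phi$. Differentiating the defining relation gives

$$\Psi_n'\,\Lambda(a\Psi_n)=\psi'\,\Lambda(a\psi).$$

As $z\to\infty$, we have $\Lambda(z)/z\to1$ and $\Lambda'(z)\to1$. Hence $\Psi_n'\to\Psi_A'$ uniformly. Taking logarithmic derivatives shows that, also uniformly,

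$$\frac{\Psi_n''}{\Psi_n'}\to\frac{\psi''}{\psi'}+\frac{A\psi'}{\psi(A+\psi^2)}=\frac{\Psi_A''}{\Psi_A'}.$$

The limit is strictly increasing in $A$ and is nonpositive on $[v,w]$ at $A=A^*$. It is therefore negative on $[v',w']$ when $v'$ and $w'$ are close enough to $v$ and $w$. So $K\in\mathcal H_1$ for large $n$.

On $[-1,v']$, the functions $\Psi_n$ converge uniformly to the tangent $\ell$ of $\Psi_A$ at $v'$, whose slope lies in $(0,1]$. By continuity in (10), our choices can be made so that $\ell$ equals $-\sqrt{b^2+A}$ at a point of $(-1,\min\{v',u^*+\epsilon\})$. It follows that

$$kK(-a)\to0,\qquad k\bar K(aw')\to0,\qquad kK(av')\to\infty,\qquad kK(a(u^*+\epsilon))\to\infty.\tag{22}$$

*Step 2: the noise dominates on $J=[-a,av']$.* We claim that, for some $\eta=n^{-c}$,

$$\max\{sH',kK'\}\le\eta n\phi\quad\text{on }J.\tag{23}$$

At $x=au$, the ratios of $sH'$ and $kK'$ to $n\phi$ are

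$$n^{u^2-\psi(u)^2-\beta+o(1)}\qquad\text{and}\qquad n^{u^2-\ell(u)^2-(\beta-A)+o(1)}.$$

Both limiting exponents are negative at $u=v'$, because $v'<v$. They are negative at $u=-1$, because $\psi(-1)<-b$ and $\ell(-1)<-\sqrt{b^2+A}$.

For any 1-Lipschitz function $\Upsilon$, the functions $u-\Upsilon(u)$ and $u+\Upsilon(u)$ are nondecreasing. The positive part of their product is thus first nonincreasing and then nondecreasing, so its maximum on an interval is attained at an endpoint. Applying this to $\psi$ and $\ell$, and using $\beta-A>0$, proves (23).

*Step 3: relabelling.* Start from the independent scores. Let $T$ be the number of signals above $av'$. Mark each noise score $x\in J$ independently with probability $kK'(x)/\{\eta n\phi(x)\}$.

Given their number, the marked scores are iid from $K$ conditioned on $J$, and they are independent of the signals. Their number is binomial with mean $(1+o(1))kK(av')/\eta$, whereas $E(k-T)=kK(av')$. With probability tending to one, there are thus at least $k-T$ of them.

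Declare as the new signals the $T$ original signals above $av'$ together with the first $k-T$ marked scores in index order, and permute them at random. This vector is within total variation distance $o(1)$ of an iid sample from $K$, for the following two reasons.

- The law of $T$ is $\mathrm{Bin}(s,\bar H(av'))$. If $A=0$, it equals $\mathrm{Bin}(k,\bar K(av'))$. If $A>0$, the two laws have equal means and vanishing success probabilities. Their distance then tends to zero, since $\mathrm{Bin}(m,p)$ is within distance $p$ of $\mathrm{Poisson}(mp)$ (Barbour and Hall, 1984).
- The conditional laws of $H$ and $K$ above $av'$ agree except above $aw'$. By (22) and the identity $s\bar H(aw')=k\bar K(aw')$, with probability tending to one neither sample has a point above $aw'$ or below $-a$.

By maximal coupling, there is an exact iid sample $Y$ from $K$ that equals the new signals on an event $\Omega$ with $P(\Omega)\to1$. Since $u_{**}>-1$, we may also require on $\Omega$ that no original signal lies below $-a$.

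On $\Omega$, put the remaining $n-k$ scores in random order. They are original noise scores or original signals in $J$. By (23), the common subprobability law $\nu$ of each of them on $\Omega$ satisfies

$$\nu\le C_n\Phi,\qquad C_n=\frac{n-s+\eta n}{n-k}\ge1,\qquad C_n\to1.$$

Intersect $\Omega$ with an independent event of probability $1/C_n$. On the intersection, use these scores as the new noise. Off it, draw the new noise from the normalization of the nonnegative measure $\Phi-\nu/C_n$. Every new noise score then has law exactly $\Phi$.

Together with $Y$, these scores define a member of $\mathcal M_1$. With probability tending to one, its ordered scores coincide with the original ones and, by (22), $\min_iY_i\le a(u^*+\epsilon)$. On this event, any cut with $d\le N(a(u^*+\epsilon))$ misses a new signal. Validity over $\mathcal M_1$ now gives (b). $\square$

### Proof of Theorem 3.3

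Put $n_0=n-s$. There are at most $n^2$ intervals. By Bernstein's inequality, with probability at least $1-\delta$,

$$\big|R(I)-R_1(I)-n_0|I|\big|\le\omega_0(|I|)\quad\text{for all }I.$$

Work on this event, and let $m$ denote the minimum that multiplies $t$ in (11). The definition of $\hat n_0$ gives $0\le\hat n_0-n_0\le m$. Hence

$$\mathrm{ex}(I)\le R_1(I)\le\mathrm{ex}(I)+m|I|+2\omega_0(|I|).\tag{24}$$

If $I=(x,y]$ has $\mathrm{ex}(I)>0$, it contains at least $\lceil\mathrm{ex}(I)\rceil$ signals. All of them are ranked after the first $R((0,x])$ observations. Thus $\underline d\le d_{**}$.

For (11), we may assume $\underline d<n$. Let $I_0=(y-1/n,y]$ be the grid cell containing the $p$-value of rank $\underline d+1$. By the definition of $\underline d$, the number of $p$-values in $I_0$ ranked after $\underline d$ is at most

$$R(I_0)-\mathrm{ex}(I_0)_+\le1+\omega_0(1/n).$$

If $t>y$, then $\mathrm{ex}((y,t])\le0$, since otherwise $\underline d>R((0,y])\ge\underline d+1$. By (24), the interval $(y,t]$ then contains at most $mt+2\omega_0(t)$ signals. Every other missed signal lies in $(t,1]$. Adding the three contributions proves (11).

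Finally, $L_0=O(\log n)$ and $\delta\to0$.

Under (i), take $t=1$. For any $\epsilon>0$ there are grid intervals $I$, with lengths bounded away from zero, such that $ER_1(I)\le\epsilon s|I|$ for large $n$. Since $\omega_0(1)=o(s)$, the right side of (11) has expectation $o(s)$.

Under (ii), round $t_n$ up to a positive grid point $t$. Then $ER_1((t,1])$, $ts$ and $\omega_0(t)$ are all $o(s)$.

In both cases Markov's inequality completes the proof. $\square$
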